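# Flexible-Voter Representation at All Approval Thresholds, up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible-voter representation (FVR) is a proportional veto principle for approval ballots. It limits the fraction of voters who approve many candidates but fewer than $t$ of the $k$ winners. Halpern, Procaccia, and Suksompong showed that, once $t$ is fixed, one rule is optimal for every flexibility threshold, and that for $k\ge2$ no rule is optimal for every $t$. We show that one rule is within a factor $O(\log k)$ of optimal for all flexibility thresholds and all $t$ simultaneously, whatever the numbers of voters and candidates. Their averaging argument gives only a factor $k$. A committee with our guarantee can be found in expected polynomial time.

## 1 Introduction

Many collective decisions select several options at once: a city funds a slate of projects, or a department adopts a list of policies. Everyone then lives with the whole selection, so it is reasonable to let a sizable group rule out outcomes that serve it badly. For a single winner and ranked ballots, this is the proportional veto principle of Moulin [1981].

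Halpern, Procaccia, and Suksompong [2025], henceforth HPS, carried the principle over to approval ballots under the name *flexible-voter representation (FVR)*. Call a voter *$s$-flexible* when her ballot contains at least an $s$-fraction of the candidates. Their main theorem gives one rule under which, for every $s$ at once, the $s$-flexible voters who disapprove the winner make up at most a $(1-s)$-fraction of the electorate. This bound is best possible. They extend the theorem to committees of size $k$, where a voter counts as satisfied if she approves at least $t$ members. For each fixed $t$, one rule is again optimal for all $s$.

Having to fix $t$ is a real restriction. An organizer seldom knows how many approved members will satisfy a voter, and a rule tuned to one standard can fail badly under another. Take two equally large parties with $k$ candidates each. A rule that is optimal for $t=k$ must hand every seat to one party. Half of the voters then approve no winner, although the optimal guarantee for $t=1$ is exponentially small in $k$. HPS used this instance to show that exact optimality for all $t$ is impossible. We ask how close a single rule can come.

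### 1.1 Overview of Results

In Section 2, we measure a rule by the largest ratio, over all $s$ and $t$, between its guarantee and the optimal one. We first observe that this ratio is at least $3/2-o(1)$ as $k$ grows. Adding up the scores of HPS over all $t$ gives a ratio of at most $k$. No argument can do better if it only counts the committees that satisfy each voter.

Our main result (Theorem 2.5) is a rule with ratio at most $\min\{k,\,C\ln(2k)\}$, where $C$ is an absolute constant. For $k=1$, this is the single-winner guarantee of HPS. On instances with $n$ voters, the factor is also $O(\log\log n)$, regardless of $k$.

We can also stay within a factor $1+\delta$ of optimal at any one prescribed $t$, while staying within $O(\delta^{-1}\log k)$ at all the others. The dependence on $\delta$ cannot be improved below $1/\delta$ in general. Committees meeting the logarithmic bounds can be found in expected time polynomial in the input size and $1/\delta$.

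In Section 3, we prove the statement behind these results: in every instance, all but a $\delta$-fraction of the committees are within a factor $O(\delta^{-1}\log k)$ of optimal at all thresholds. We do not know whether the logarithm is necessary.

### 1.2 Additional Discussion

Other recent work studies veto power when several candidates are selected. Aziz et al. [2026] extend the proportional veto core to committees under ranked ballots. Kraiczy et al. [2025] allow positive and negative votes, and Dong et al. [2026] select a set of acceptable options of unrestricted size. These notions differ from FVR. We are not aware of an earlier FVR bound covering all $t$, beyond what averaging gives.

Our proof is related to maximal inequalities. When all ballots omit exactly $k$ candidates, Theorem 2.6 is a weak type $(1,1)$ bound of order $\log k$ for averages over balls in the Johnson graph. For Euclidean space of dimension $d$, Spector and Stockdale [2026] prove bounds of order $\log d$ for the heat semigroup and $\sqrt d\log d$ for balls. Our proof shares their outline: spread a measure to bounded density, discard the saturated set, and sum Fourier estimates in $L^2$ over logarithmically many scales. The spreading step is the classical filling scheme [Chacon and Ornstein, 1960; Rost, 1971], and Wang [2026] uses a related decomposition on graphs.

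We avoid a square-root loss by tracking each voter's mass separately and taking the Fourier transform in her number of approved winners. This requires the oscillation estimate in Lemma 3.7.

## 2 Multi-Winner Voting

### 2.1 Preliminaries

An instance has $n$ voters, a set $M$ of $m$ candidates, and a ballot $A_i\subseteq M$ of size $\ell_i$ for each voter $i$. Fix $1\le k<m$, and let $\mathcal W$ be the set of *committees*, the $k$-subsets of $M$. Probabilities, expectations and norms on $\mathcal W$ refer to the uniform distribution.

The *level* of voter $i$ at a committee $x$ is $u_i(x)=|A_i\cap x|$. For $s\in(0,1)$ and $t\in\{1,\dots,k\}$, she is *$s$-flexible* if $\ell_i\ge sm$, and she *$t$-disapproves* $x$ if $u_i(x)<t$. For a rule $R$, let $\mathrm{FVR}(R,s,t,m)$ be the supremum, over instances with $m$ candidates, of the fraction of voters who are $s$-flexible and $t$-disapprove the chosen committee.

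At a random committee, the level of a ballot of size $\ell$ has mass function and distribution function
$$h_\ell(u)=\frac{\binom{\ell}{u}\binom{m-\ell}{k-u}}{\binom mk},\qquad H_\ell(u)=\sum_{w\le u}h_\ell(w).$$
Note that $H_\ell(u)$ is nonincreasing in $\ell$. HPS (Theorem 3.1) show that the minimum of $\mathrm{FVR}(R,s,t,m)$ over all rules is
$$\mathrm{OPT}(s,t,m)=H_{\lceil sm\rceil}(t-1).$$

**Definition 2.1.** The *loss* of a committee $x$ in an instance is the least $\lambda\ge0$ such that, for all $s$ and $t$, at most $\lambda n\cdot\mathrm{OPT}(s,t,m)$ voters are $s$-flexible and $t$-disapprove $x$.

The loss is finite, since no such voter exists when $\mathrm{OPT}(s,t,m)=0$.

### 2.2 Lower Bound

We begin by quantifying the impossibility theorem of HPS (Theorem 3.5), using their instance.

**Theorem 2.2.** *Let $k\ge2$. For a rule $R$, put $\lambda_t=\mathrm{FVR}(R,\frac12,t,2k)/\mathrm{OPT}(\frac12,t,2k)$.*

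*(a) We have $\max_t\lambda_t\ge\frac32-O(k^{-1/2})$.*

*(b) If $\lambda_k=1$, then $\lambda_1\ge\frac12\binom{2k}{k}$.*

*(c) Let $\delta\in(0,\frac12)$, and let $k$ be large enough in terms of $\delta$. There is a $t^*$ such that every rule with $\lambda_{t^*}\le1+\delta$ has $\max_t\lambda_t\ge\frac1{4\delta}$.*

*Proof.* Let two voters approve complementary halves of the $2k$ candidates. The chosen committee gives them levels $j\le k/2$ and $k-j$. Write $H=H_k$, $\lambda=\max_t\lambda_t$ and $\iota=\max_uh_k(u)=O(k^{-1/2})$. Taking $t=j+1$ gives $\lambda_{j+1}\ge1/(2H(j))$.

If $j=0$, then $\lambda_1\ge\frac12\binom{2k}k\ge3$. If $j\ge1$, taking $t=k-j+1$ gives $\lambda\ge1/H(k-j)$. By symmetry, $H(j)+H(k-j)\le1+\iota$, so $3/(2\lambda)\le1+\iota$. This proves (a). Since $H(k-1)<1$, the condition $\lambda_k=1$ forces $j=0$, which proves (b).

For (c), assume $\iota\le\delta$, and let $t^*$ be the largest $t$ with $H(t-1)\le1-\delta$. As $(1+\delta)(1-\delta)<1$, we must have $k-j\ge t^*$. Hence $H(j)\le1-H(t^*-1)\le\delta+\iota\le2\delta$. ∎

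### 2.3 Summed Scoring Rule

The rules of HPS are based on the score
$$\mathrm{sc}_t(x)=\sum_{i:\,u_i(x)<t}\frac1{H_{\ell_i}(t-1)}.$$
Each voter contributes at most $1$ in expectation. Each $s$-flexible voter who $t$-disapproves $x$ contributes at least $1/\mathrm{OPT}(s,t,m)$. Thus
$$\mathbb E\,\mathrm{sc}_t\le n,\qquad \#\{i:\ell_i\ge sm,\ u_i(x)<t\}\le \mathrm{sc}_t(x)\cdot\mathrm{OPT}(s,t,m).\tag{1}$$

**Proposition 2.3.** *A committee minimizing $\sum_{t=1}^k\mathrm{sc}_t$ has loss at most $k$.*

*Proof.* The minimum is at most the mean, which is at most $kn$. Now apply (1). ∎

This proof uses only the number of committees that each voter places at each level. That information cannot give a better factor.

**Example 2.4.** Suppose that voters could assign levels to committees arbitrarily, subject to the frequencies $h=h_{m-k}$. Fix $k$ and let $m\to\infty$, so that $h(u)=\Theta(m^{u-k})$. Split $\mathcal W$ into nearly equal classes $\mathcal C_0,\dots,\mathcal C_{k-1}$. Create one voter for every way of placing, for each $u<k$, exactly $h(u)|\mathcal W|$ committees of $\mathcal C_u$ at level $u$, with all remaining committees at level $k$. Every committee in $\mathcal C_u$ is then at level $u$ for a $(k-o(1))H_{m-k}(u)$-fraction of the voters.

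### 2.4 Simultaneously Near-Optimal Rules

Levels that come from approval ballots behave much better. Let $R_{\min}$ be a rule that selects a committee of minimum loss.

**Theorem 2.5.** *There is an absolute constant $C$ such that the following hold for every $k$.*

*(a) For all $s\in(0,1)$, $1\le t\le k$ and $m>k$,*
$$\mathrm{FVR}(R_{\min},s,t,m)\le\min\{k,\ C\ln(2k)\}\cdot\mathrm{OPT}(s,t,m).$$
*On instances with $n$ voters, the chosen committee also has loss at most $C\ln\ln(16n)$.*

*(b) Given $t^*\le k$ and $\delta\in(0,1)$, there is a rule $R$ such that, for all $s$, $t$ and $m>k$,*
$$\mathrm{FVR}(R,s,t,m)\le\mathrm{OPT}(s,t,m)\cdot\begin{cases}1+\delta&\text{if }t=t^*,\\ C\delta^{-1}\ln(2k)&\text{otherwise.}\end{cases}$$

*(c) A committee meeting the two logarithmic bounds in (a), or the bounds in (b), can be found by a randomized algorithm that never errs. Its expected running time is polynomial in $n$, $m$ and, for (b), $1/\delta$.*

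We derive this from a statement about random committees, proved in Section 3.

**Theorem 2.6.** *There is an absolute constant $C_1$ such that, in every instance and for every $\delta\in(0,1)$, at least a $(1-\delta)$-fraction of the committees have loss at most*
$$\frac{C_1}{\delta}\,\ln\bigl(2+\min\{k,\ \ln(n/\delta)\}\bigr).$$

*Proof of Theorem 2.5.* Part (a) follows from Proposition 2.3 and Theorem 2.6 with $\delta=\frac12$.

For (b), Markov's inequality and (1) give $\Pr[\mathrm{sc}_{t^*}\le(1+\delta)n]\ge\delta/(1+\delta)\ge\delta/2$. Apply Theorem 2.6 with $\delta/4$. At least a $\delta/4$-fraction of the committees then have both $\mathrm{sc}_{t^*}\le(1+\delta)n$ and loss at most $C\delta^{-1}\ln(2k)$. By (1), $R$ may choose any of them.

For (c), sample committees until one satisfies the required inequalities. Each test takes polynomial time, because only the at most $mk$ pairs $(\lceil sm\rceil,t)$ matter. The expected number of samples is at most $2$ for (a) and $4/\delta$ for (b). ∎

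## 3 Random Committees

### 3.1 Preliminaries

Fix an instance and $\delta\in(0,1)$, and set
$$Z=2+\min\{k,\ln(n/\delta)\},\qquad r=\min\{k,m-k\},\qquad \bar r=\frac{k(m-k)}m\in[r/2,\,r].$$
We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Inequalities between matrices are entrywise.

Fix a ballot size $\ell$ and omit it from the notation. Its levels are the integers from $u_{\min}=\max\{0,k+\ell-m\}$ to $u_{\max}=\min\{k,\ell\}$, and its mean level is $\mu=k\ell/m$. Define
$$b(u)=\frac{(k-u)(\ell-u)}m,\qquad d(u)=\frac{u(m-k-\ell+u)}m,\qquad \alpha(u)=b(u)-d(u)=\mu-u.$$
Of the $k(m-k)$ swaps of a member for a non-member, $mb(u)$ raise the level and $md(u)$ lower it. On $[u_{\min},u_{\max}]$, the function $b$ is nonincreasing, $d$ is nondecreasing, and both are $1$-Lipschitz. Also $d(u_{\min})=0$ and
$$h(u)b(u)=h(u+1)d(u+1).\tag{2}$$

When $\alpha(u)>0$, define $\varepsilon(u)=\alpha(u)/b(u)=1-d(u)/b(u)$ and the *depth* $D(u)=\alpha(u)\varepsilon(u)$. Both are nonincreasing, and $D\le\alpha\le b\le r$. When $\alpha(u)\le0$, set $D(u)=0$.

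Let $\rho(u)=h(u)/H(u)$. By (2), $h$ is log-concave, so $\rho$ is nonincreasing. Telescoping (2) gives $h(u)b(u)=\sum_{w\le u}h(w)\alpha(w)\ge H(u)\alpha(u)$. Therefore
$$\rho(u)\ge\varepsilon(u)\qquad\text{whenever }\alpha(u)>0.\tag{3}$$

If $k\le\ln(n/\delta)$, call every level *relevant*. Otherwise, call $u$ relevant if $H(u)\ge\delta/(2n)$. By a union bound, with probability at least $1-\delta/2$ every voter is at a relevant level. Since $\rho\le1$, and $\rho(u)\le\ln\frac{H(u)}{H(u-1)}$ for $u>u_{\min}$, in both cases
$$\sum_{u\text{ relevant}}\rho(u)\le Z.\tag{4}$$

A relevant level is *deep* if $D(u)\ge D_0:=10^6\ln Z$, and *shallow* otherwise. The deep levels form an interval, possibly empty. The next lemma collects the hypergeometric estimates that we need. Proofs not given in this section appear in Appendix A.

**Lemma 3.1.** *For every ballot size $\ell$, the following hold.*

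*(a) Every deep level has depth at most $4Z$.*

*(b) Suppose $D(u)\ge100$, and let $J=\lfloor1/(10\varepsilon(u))\rfloor$. Then $J\le\alpha(u)/2$, and every integer $w$ with $|w-u|\le J$ is a level with $\frac45\le h(w)/h(u)\le\frac54$. Moreover, $\rho(u)\le13\varepsilon(u)$.*

*(c) The sum of $\rho(u)$ over the shallow levels is $O(\ln Z)$.*

*(d) Let $u$ be deep. Let $0\le\ell_0\le\ell$ and $v\ge u$ be integers with $H_{\ell_0}(v)<Z\,H_\ell(u)$. Then*
$$\frac{\alpha(u)}2\le\frac{k\ell_0}m-v\le\alpha(u)\qquad\text{and}\qquad H_{\ell_0}(v)\ge e^{\varepsilon(u)(v-u)/2}H_\ell(u).$$

### 3.2 Reduction to Deep Voters

Write $Q_i(x)$, $\alpha_i(x)$, $\varepsilon_i(x)$ and $D_i(x)$ for the values of $H$, $\alpha$, $\varepsilon$ and $D$ at ballot size $\ell_i$ and level $u_i(x)$. For a power of two $\bar\alpha$ and an integer $v$, let
$$X_{\bar\alpha,v}(x)=\frac1n\sum_{\substack{i\text{ deep at }x\\ \bar\alpha\le\alpha_i(x)<2\bar\alpha}}\frac{e^{-\varepsilon_i(x)|u_i(x)-v|/2}}{Q_i(x)},\qquad X^*=\sup_{\bar\alpha,v}X_{\bar\alpha,v}.$$

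**Proposition 3.2.** *With probability at least $1-\delta/4$, we have $X^*\lesssim\delta^{-1}\ln Z$.*

*Proof of Theorem 2.6, assuming Proposition 3.2.* Define
$$X_0(x)=\frac1{nZ}\sum_{i\text{ relevant at }x}\frac1{Q_i(x)}+\frac1n\sum_{i\text{ shallow at }x}\frac1{Q_i(x)}.$$
By (4) and Lemma 3.1(c), $\mathbb EX_0\lesssim\ln Z$. Hence, with probability at least $1-\delta$, all voters are at relevant levels and $X_0+2X^*\lesssim\delta^{-1}\ln Z$. We show that such a committee $x$ has loss at most $X_0(x)+2X^*(x)$.

Fix $s$ and $t$. Put $\ell_0=\lceil sm\rceil$, $v=t-1$ and $\eta=H_{\ell_0}(v)$. Every $s$-flexible voter who $t$-disapproves $x$ has $Q_i(x)\le\eta$. At most $\eta nX_0(x)$ of these voters are shallow or have $Q_i(x)\le\eta/Z$.

Lemma 3.1(d) applies to each of the others, and gives
$$1\le\eta\, e^{-\varepsilon_i(x)|u_i(x)-v|/2}/Q_i(x).$$
It also places $\alpha_i(x)$ in $[\alpha_0,2\alpha_0]$, where $\alpha_0=k\ell_0/m-v$. This interval is covered by two of the ranges $[\bar\alpha,2\bar\alpha)$, so there are at most $2\eta nX^*(x)$ such voters. ∎

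The rest of this section proves Proposition 3.2.

### 3.3 Spreading the Veto Weight

The weights $1/Q_i$ can be enormous. We replace them by weights whose total is bounded at every committee, followed by a random walk.

Let $P$ be the transition matrix of one uniformly random swap. Put
$$L=\bar r(I-P),\qquad \kappa=\frac1{1+\ln Z},\qquad q=\frac{\bar r}{\kappa+\bar r},\qquad G=(\kappa I+L)^{-1}=\frac1{\kappa+\bar r}\sum_{j\ge0}(qP)^j.$$
The matrix $G$ is symmetric and nonnegative, with row sums $1/\kappa$.

On a function $g$ of one ballot's level, $L$ acts by
$$Lg(u)=b(u)\bigl(g(u)-g(u+1)\bigr)+d(u)\bigl(g(u)-g(u-1)\bigr).$$
So (2) shows that, for any levels $w_0<w_1$,
$$g(u)=\sum_{w=\max\{u,w_0\}}^{w_1-1}\frac1{h(w)b(w)}\quad\text{satisfies}\quad Lg(u)=\frac{\mathbf 1[u=w_0]}{h(w_0)}-\frac{\mathbf 1[u=w_1]}{h(w_1)}.\tag{5}$$

**Lemma 3.3.** *For every $\Lambda>0$, there are functions $\sigma_i:\mathcal W\to[0,\infty)$ and a set $\mathcal F\subseteq\mathcal W$ with*
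$$\sum_i\sigma_i\le\Lambda,\qquad\sum_i\mathbb E\sigma_i\le2,\qquad\Pr[\mathcal F]\le2/\Lambda,$$
*such that, whenever $x\notin\mathcal F$ and voter $i$ is deep at $x$,*
$$\frac1{nQ_i(x)}\le169\,D_i(x)\,(G\sigma_i)(x).$$

*Proof.* Give $\sigma_i=0$ to voters with no deep level. If voter $i$ has deep levels $u^-,\dots,u^+$, let $g_i$ be the function in (5) with $w_0=u^-$ and $w_1=u^++\lfloor\alpha(u^+)/2\rfloor+1$. By (3), the monotonicity of $\varepsilon$, and Lemma 3.1(a),
$$\mathbb Eg_i=\sum_{w=w_0}^{w_1-1}\frac{H(w)}{h(w)b(w)}\le\sum_{w=w_0}^{w_1-1}\frac1{\alpha(w)}\le1+\ln\frac{2\alpha(u^-)}{\alpha(u^+)}\le1+\ln\frac{2D(u^-)}{D(u^+)}\le\frac1\kappa.$$

For a deep level $u$, take $J$ from Lemma 3.1(b). Then $u+J\le(u+\mu)/2<w_1$, so the terms $w=u,\dots,u+J$ give $g_i(u)\ge1/(13\varepsilon(u)h(u)b(u))$. Since $H(u)\ge h(u)/(13\varepsilon(u))$, we obtain
$$1/H(u)\le169\,D(u)\,g_i(u).\tag{6}$$
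Let $f_i=\frac1n\bigl(\kappa g_i+\mathbf 1[u_i=w_0]/h(w_0)\bigr)$. Then $\sum_i\mathbb Ef_i\le2$. By (5), $(\kappa I+L)g_i\le nf_i$, and hence $g_i\le nGf_i$.

We now run the filling scheme. Each committee has capacity $\Lambda$, and voter $i$ starts with moving mass $f_i$. In each round, each committee absorbs the same fraction of every voter's moving mass there, taking as much as its remaining capacity allows. We then apply $qP$ to each voter's unabsorbed mass.

Let $\sigma_i$ and $o_i$ be voter $i$'s absorbed and unabsorbed masses, summed over all rounds. These sums converge because $q<1$, and
$$\sigma_i+o_i=f_i+qPo_i.$$
Consequently $\mathbb E\sigma_i\le\mathbb Ef_i$ and $Gf_i-G\sigma_i=o_i/(\kappa+\bar r)$. Let $\mathcal F=\{\sum_i\sigma_i=\Lambda\}$, which has probability at most $2/\Lambda$. A committee outside $\mathcal F$ absorbs everything that reaches it. There $o_i=0$, so $g_i\le nG\sigma_i$. Combine this with (6). ∎

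### 3.4 Decomposition into Scales

A *pairing* $\Pi$ is a set of $r$ disjoint pairs of candidates. Let $\mathcal W_\Pi$ consist of the $2^r$ committees that contain exactly one candidate from each pair. These committees contain all unpaired candidates if $k>m/2$, and none otherwise. Every committee lies in the same number of sets $\mathcal W_\Pi$. A *random pairing at $y$* is a uniformly random $\Pi$ with $y\in\mathcal W_\Pi$.

If $x,y\in\mathcal W_\Pi$ differ in $j$ pairs, put
$$\nu_z(x,y)=e^{-rz}(\sinh z)^j(\cosh z)^{r-j}.$$
For real $z\ge0$, this kernel flips each pair independently with probability $(1-e^{-2z})/2$. Let $T_z$ be the transition matrix that draws a random pairing at the current committee and then applies $\nu_z$. It is symmetric. Define
$$\chi(z)=z^3(1-z)^3,\qquad B_\tau=\int_0^\tau\chi(z/\tau)\,T_z\,dz.$$
Let $\tau_0=\frac1{16}$ and $\mathcal T=\{2^{-j}\tau_0: j=0,1,\dots,\lfloor\log_2Z\rfloor\}$.

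**Lemma 3.4.** *If $r\ge10^5$, there is a nonnegative matrix $E$ with row sums $O(1/Z)$ such that*
$$G\lesssim E+\sum_{\tau\in\mathcal T}B_\tau+B_{\tau_0}G.$$

The next two lemmas control how a voter's level changes under a random pairing.

**Lemma 3.5.** *Fix a voter and a committee $y$, and evaluate $b$ and $d$ at her level there. For each pair $c$ of a random pairing at $y$, let $a_c\in\{-1,0,1\}$ be the change in her level when $c$ is flipped. If $\psi:\{-1,0,1\}\to[0,\infty)$ is monotone and $\psi(0)=1$, then*
$$\mathbb E\prod_c\psi(a_c)\le\exp\Bigl(\frac r{\bar r}\bigl[b\,(\psi(1)-1)+d\,(\psi(-1)-1)\bigr]\Bigr).$$

**Lemma 3.6.** *Call $(i,x,y)$ far if $i$ is deep at $x$ and $|u_i(x)-u_i(y)|>\alpha_i(x)/2$. For all $i$, $y$ and $0\le z\le\tau_0$,*
$$\sum_{x:\,(i,x,y)\text{ far}}T_z(y,x)\le2/Z.$$

### 3.5 Oscillation Estimate

For small $z$, the walk $T_z$ raises a voter's expected level by an amount of order $\alpha z$. Averaging smoothly over $z$ should therefore cancel the phase $e^{\mathrm i\phi u_i}$ once $|\phi|\alpha\tau$ is large. The following lemma shows that this cancellation persists, in mean square, when we condition on the final committee.

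**Lemma 3.7.** *Let $0<\tau\le\tau_0$, $\bar\alpha>0$ and $\phi\in\mathbb R$. For each voter $i$, let $f_i:\mathcal W\to\mathbb C$ be supported on committees $y$ with $\alpha_i(y)\ge\bar\alpha/2$ and $|\phi|\le\varepsilon_i(y)/80$. With $\bar f=\sum_i|f_i|$,*
$$\Bigl\|\sum_ie^{\mathrm i\phi u_i}\,B_\tau f_i\Bigr\|_2^2\lesssim\frac{\tau^2}{(1+|\phi|\bar\alpha\tau)^4}\,\|\bar f\|_\infty\,\mathbb E\bar f.$$

*Proof.* By conjugation, we may assume $0\le\phi\le1/80$.

*Step 1: expanding the square.* Use Jensen's inequality to move the average over pairings outside the square. Then expand the square, and let $\theta$ be the sum of the two time variables. The left-hand side is at most
$$\mathbb E_\Pi\,2^{-r}\sum_{i,i'}\sum_{y,y'\in\mathcal W_\Pi}f_i(y)\overline{f_{i'}(y')}\int_0^{2\tau}\!\!\int_{z_-}^{z_+}\chi\Bigl(\frac z\tau\Bigr)\chi\Bigl(\frac{\theta-z}\tau\Bigr)\Gamma(z)\,dz\,d\theta,\tag{7}$$
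where $\Pi$ is uniform, $z_-=\max\{0,\theta-\tau\}$, $z_+=\min\{\tau,\theta\}$, and
$$\Gamma(z)=\sum_{x\in\mathcal W_\Pi}\nu_z(y,x)\,e^{\mathrm i\phi(u_i(x)-u_{i'}(x))}\,\nu_{\theta-z}(x,y').$$

The integrand is entire in $z$. We may therefore replace $[z_-,z_+]$ by the tent-shaped contour on which
$$\zeta:=\operatorname{Im}z=\min\{\operatorname{Re}z-z_-,\ z_+-\operatorname{Re}z\}.$$
The product of the two factors $\chi$ has zeros of order at least three at $z_\pm$. Its modulus on this contour is thus $O((\zeta/\tau)^3)$. Writing $2z-\theta=\xi+2\mathrm i\zeta$, we also have $|\xi|+2\zeta\le\theta\le\frac18$.

*Step 2: bounding $\Gamma$.* Let $a_c$ be the change in $u_i$ when pair $c$ is flipped at $y$. Let $a'_c$ be the change in $u_{i'}$ when it is flipped at $y'$. The sum over $x$ factors over the pairs:
$$|\Gamma(z)|=\nu_\theta(y,y')\prod_c\bigl|1+q_c(e^{\mathrm i\phi\Delta_c}-1)\bigr|.$$
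The values of $\Delta_c$, $q_c$ and $\gamma_c=\operatorname{Im}q_c$ are as follows.

| $y$ and $y'$ at pair $c$ | $\Delta_c$ | $q_c$ | $\gamma_c$ |
|---|---|---|---|
| agree | $a_c-a'_c$ | $\frac12-\frac{\cosh(2z-\theta)}{2\cosh\theta}$ | $-\frac{\sinh\xi\,\sin2\zeta}{2\cosh\theta}$ |
| differ | $a_c+a'_c$ | $\frac12+\frac{\sinh(2z-\theta)}{2\sinh\theta}$ | $\frac{\cosh\xi\,\sin2\zeta}{2\sinh\theta}$ |

Since $|2z-\theta|\le\theta$, the power series of $\sinh$ and $\cosh$ give $|q_c-\frac12|\le\frac12$. Thus $|q_c|^2\le\operatorname{Re}q_c$ and $|\gamma_c|\le\frac12$. For $w=e^{\mathrm i\phi\Delta_c}-1$ we have $2\operatorname{Re}w=-|w|^2$, so
$$|1+q_cw|^2=1-2\gamma_c\sin(\phi\Delta_c)-|w|^2\bigl(\operatorname{Re}q_c-|q_c|^2\bigr)\le e^{-2\gamma_c\sin(\phi\Delta_c)}.$$

Let $\gamma'_c$ be $\gamma_c$ with $\xi$ replaced by $-\xi$. Then $\gamma_c\Delta_c=\gamma_ca_c+\gamma'_ca'_c$ and $|\gamma'_c|=|\gamma_c|$. Also $|\sin(\phi\Delta_c)-\Delta_c\sin\phi|\le\phi^2(|a_c|+|a'_c|)$. It follows that
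$$|\Gamma(z)|\le\nu_\theta(y,y')\sqrt{UU'}\le\nu_\theta(y,y')\,\frac{U+U'}2,$$
where
$$U=\prod_c\exp\bigl(-2\gamma_ca_c\sin\phi+2\phi^2|\gamma_ca_c|\bigr)$$
and $U'$ is defined in the same way from $\gamma'_c$ and $a'_c$.

*Step 3: summing.* We treat the term with $U$, as the other is symmetric. Since $U$ does not depend on $i'$, summing $|f_{i'}(y')|$ over $i'$ costs a factor of at most $\|\bar f\|_\infty$.

Next, draw $y'$ from $\nu_\theta(y,\cdot)$. The $\gamma_c$ are then independent and identically distributed, with
$$\mathbb E\gamma_c=\tfrac12e^{-\theta-\xi}\sin2\zeta\ge\zeta/2,\qquad\mathbb E|\gamma_c|=\tfrac12e^{-\theta+|\xi|}\sin2\zeta\le\zeta.$$
Each exponent in $U$ has modulus at most $4\phi|\gamma_ca_c|\le1$. Using $e^w\le1+w+w^2$ for $|w|\le1$, we get
$$\sum_{y'}\nu_\theta(y,y')\,U\le\prod_c\psi(a_c),\qquad\psi(a)=1-\beta a+10\phi^2\zeta|a|,$$
where $\beta=2\sin\phi\cdot\mathbb E\gamma_c\in[\phi\zeta/2,\,2\phi\zeta]$. The function $\psi$ is positive and nonincreasing.

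The average $\mathbb E_\Pi2^{-r}\sum_y$ is the same as drawing a uniform $y$ and then a random pairing at $y$. If $f_i(y)\ne0$, then $d\le b$ and $80\phi b\le\alpha$ at voter $i$'s level at $y$. Lemma 3.5 therefore bounds the average over pairings by
$$\exp\Bigl(\frac r{\bar r}\bigl[-\beta\alpha+10\phi^2\zeta(b+d)\bigr]\Bigr)\le e^{-\phi\zeta\alpha/4}\le e^{-\phi\zeta\bar\alpha/8}.$$
Altogether, (7) is at most a constant times
$$\|\bar f\|_\infty\,\mathbb E\bar f\cdot\tau\int_0^{\tau/2}(\zeta/\tau)^3e^{-\phi\zeta\bar\alpha/8}\,d\zeta\ \lesssim\ \frac{\tau^2\,\|\bar f\|_\infty\,\mathbb E\bar f}{(1+\phi\bar\alpha\tau)^4}.\qquad∎$$

### 3.6 Bounding the Deep Voters

*Proof of Proposition 3.2.* If no voter has a deep level, then $X^*=0$. Otherwise $r\ge D_0\ge10^5$. Apply Lemma 3.3 with $\Lambda=24/\delta$.

For $\tau\in\mathcal T\setminus\{\tau_0\}$, let $\sigma_i^\tau=\sigma_i$ and $\omega_\tau=1$. Let $\sigma_i^{\tau_0}=\sigma_i+G\sigma_i$ and $\omega_{\tau_0}=1+1/\kappa$. Then
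$$\sum_i\sigma_i^\tau\le\omega_\tau\Lambda,\qquad\sum_i\mathbb E\sigma_i^\tau\le2\omega_\tau,\qquad\sum_{\tau\in\mathcal T}\omega_\tau\lesssim\ln Z.\tag{8}$$
For $x\notin\mathcal F$, Lemmas 3.3 and 3.4 give
$$X_{\bar\alpha,v}(x)\lesssim\sum_iD_i(x)\,e^{-\varepsilon_i(x)|u_i(x)-v|/2}\Bigl((E\sigma_i)(x)+\sum_{\tau\in\mathcal T}\sum_yB_\tau(x,y)\sigma_i^\tau(y)\Bigr),$$
where $i$ ranges over the voters in the definition of $X_{\bar\alpha,v}(x)$. We split the right-hand side into three parts, and bound each independently of $\bar\alpha$ and $v$.

*The terms with $E$.* Since $D_i(x)\le4Z$, these contribute $O(\Lambda)$.

*Far triples.* These contribute at most
$$X_{\rm far}(x)=4Z\sum_\tau\ \sum_{i,y:\,(i,x,y)\text{ far}}B_\tau(x,y)\sigma_i^\tau(y).$$
By the symmetry of $B_\tau$, Lemma 3.6 and (8), we have $\mathbb EX_{\rm far}\lesssim\ln Z$.

*The remaining triples.* Here the voter's values of $\alpha$ and $b$ at $y$ lie between $\frac12$ and $\frac32$ times their values at $x$. Hence $\bar\alpha/2\le\alpha_i(y)<3\bar\alpha$ and $\frac13\le\varepsilon_i(y)/\varepsilon_i(x)\le3$.

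Fix a real function $\Phi$ with
$$\Phi(w)=\int\widehat\Phi(\phi)e^{\mathrm i\phi w}\,d\phi\ \ge\ e^{-|w|/6}\qquad\text{for all }w\in\mathbb R,$$
where $\widehat\Phi$ is bounded and supported on $[-\frac1{80},\frac1{80}]$. A large multiple of $F(w/160)+F(w/160+\pi/2)$ will do, where $F(w)=(\sin w/w)^2$. Indeed, $F$ has a bounded Fourier transform supported on $[-2,2]$, and $F(w)+F(w+\pi/2)\ge(|w|+\pi/2)^{-2}$.

For the remaining triples,
$$D_i(x)e^{-\varepsilon_i(x)|u_i(x)-v|/2}\le6\bar\alpha\,\varepsilon_i(y)\,\Phi\bigl(\varepsilon_i(y)(u_i(x)-v)\bigr)=6\bar\alpha\int\widehat\Phi\Bigl(\frac\phi{\varepsilon_i(y)}\Bigr)e^{\mathrm i\phi(u_i(x)-v)}\,d\phi.$$
This majorant is nonnegative for every $x$. We may therefore sum it over all $(i,y)$ with $\bar\alpha/2\le\alpha_i(y)<3\bar\alpha$, dropping the other conditions. The contribution is at most $6\sum_\tau V_{\bar\alpha,\tau}(x)$, where
$$V_{\bar\alpha,\tau}=\bar\alpha\int\Bigl|\sum_ie^{\mathrm i\phi u_i}B_\tau f_{i,\phi}\Bigr|\,d\phi,\qquad f_{i,\phi}=\sigma_i^\tau\,\widehat\Phi(\phi/\varepsilon_i)\,\mathbf 1[\bar\alpha/2\le\alpha_i<3\bar\alpha].$$
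The threshold $v$ no longer appears.

Minkowski's inequality, Lemma 3.7 and the bound $\int\bar\alpha\tau(1+|\phi|\bar\alpha\tau)^{-2}d\phi\le2$ give
$$\|V_{\bar\alpha,\tau}\|_2^2\lesssim\omega_\tau\Lambda\sum_i\mathbb E\bigl[\sigma_i^\tau\,\mathbf 1[\bar\alpha/2\le\alpha_i<3\bar\alpha]\bigr].$$
Each pair $(i,y)$ is counted for at most three values of $\bar\alpha$. By (8),
$$\bigl\|\sup_{\bar\alpha}V_{\bar\alpha,\tau}\bigr\|_2^2\le\sum_{\bar\alpha}\|V_{\bar\alpha,\tau}\|_2^2\lesssim\omega_\tau^2\Lambda.$$
So $V=\sum_\tau\sup_{\bar\alpha}V_{\bar\alpha,\tau}$ satisfies $\|V\|_2\lesssim\sqrt\Lambda\,\ln Z$.

We have shown that $X^*\lesssim\Lambda+X_{\rm far}+V$ outside $\mathcal F$, and $\Pr[\mathcal F]\le\delta/12$. Apply Markov's inequality to $X_{\rm far}$ and to $V^2$. Each of $X_{\rm far}$ and $V$ is $O(\delta^{-1}\ln Z)$ except with probability $\delta/12$, and the proposition follows. ∎

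## 4 Discussion

An organizer who accepts a logarithmic factor does not have to decide how many approved winners make a voter satisfied. One committee protects flexible voters under every such standard. The guarantee is also compatible with efficiency: a Pareto improvement never increases the loss, so $R_{\min}$ is Pareto efficient if it breaks ties by total approval.

The best possible factor lies between $3/2-o(1)$ and $O(\log k)$, and we leave this gap open. Our constants are large, so the improvement over Proposition 2.3 is asymptotic. Our algorithm also relies on sampling. HPS derandomize their fixed-$t$ rule by conditional expectations, and it would be interesting to obtain the logarithmic guarantee in deterministic polynomial time as well.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

Symbols without arguments are evaluated at ballot size $\ell$ and level $u$. If $\alpha>0$, then (3) and the monotonicity of $b$ give
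$$\rho(w)\ge\varepsilon/2\qquad\text{for all integers }w\text{ with }u\le w\le u+\alpha/2.\tag{9}$$

**(a)** There are at least $\alpha/2$ such levels $w$, and all are relevant. By (4), $\varepsilon\alpha/4\le Z$.

**(b)** We have $J\le\alpha/(10D)\le\alpha/1000$. The claim about $h(w)$ is trivial if $J=0$, so assume $\varepsilon\le\frac1{10}$. Then $u-u_{\min}\ge d=b-\alpha\ge9\alpha>J$ and $u+J<\mu$, so the integers in question are levels.

For $u-J\le w<u+J$, we have $d(w+1)\le b(w+1)\le b(w)$. By (2),
$$1\ge\frac{h(w)}{h(w+1)}=\frac{d(w+1)}{b(w)}\ge1-\varepsilon(w)\ge1-\frac{\alpha+J}{b-J}\ge1-2\varepsilon.$$
A product of at most $J$ such ratios lies in $[\frac45,1]$. Finally, whether or not $J=0$,
$$H(u)\ge\tfrac45(J+1)h(u)\ge h(u)/(13\varepsilon).$$

**(c)** The hypergeometric variance is $\frac m{m-1}b(\mu)\le2b(\mu)$. By Chebyshev's inequality, the levels $w\ge\mu+2\sqrt{b(\mu)}$ have $H(w)\ge\frac12$, so they contribute at most $2$ in total.

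Let $u_1$ be the least level of depth below $D_0$. All other shallow levels are at least $u_1$, so there are at most $\alpha(u_1)+2\sqrt{b(\mu)}+1$ of them.

If $u_1=u_{\min}$, then $b(\mu)\le b(u_1)=\alpha(u_1)=D(u_1)<D_0$. There are then $O(D_0)$ such levels, each with $\rho\le1$.

Otherwise, let $u_0=u_1-1$, so that $\alpha(u_0)\ge D(u_0)\ge100$. Since $\alpha(u_1)\ge\alpha(u_0)/2$ and $b(u_1)\le b(u_0)$, we have $D(u_0)\le4D(u_1)<4D_0$. Also $\sqrt{b(\mu)}\le\sqrt{b(u_0)}\le\alpha(u_0)/10$. Thus there are at most $2\alpha(u_0)$ such levels. By (b), each has $\rho\le\rho(u_0)\le13\varepsilon(u_0)$. Their total is at most $26D(u_0)\lesssim\ln Z$.

**(d)** Since $H(w-1)/H(w)=1-\rho(w)$, inequality (9) yields
$$H_\ell(w)\ge e^{\varepsilon(w-u)/2}H_\ell(u)\qquad\text{for }u\le w\le u+\alpha/2.\tag{10}$$
If $v-u>\alpha/4$, take $w=u+\lfloor\alpha/4\rfloor\ge u+\alpha/5$. This gives $H_{\ell_0}(v)\ge e^{D/10}H_\ell(u)\ge ZH_\ell(u)$, a contradiction. Hence $v-u\le\alpha/4$, and (10) gives the second claim.

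For the first claim, it remains to show that $k(\ell-\ell_0)/m\le\alpha/4$. Suppose otherwise, and let $j_0=\ell-\lfloor\alpha m/(4k)\rfloor\ge\ell_0$. For $j_0\le j<\ell$, we have $kj/m-u\ge3\alpha/4$. So $u$ is a level for ballot size $j$. As $b(u)$ is nondecreasing in the ballot size, (3) gives $h_j(u)/H_j(u)\ge\varepsilon/2$. Adding one candidate to the ballot shows that
$$H_j(u)-H_{j+1}(u)=h_j(u)\,\frac{k-u}{m-j}\ge\frac{\varepsilon k}{2m}H_j(u),$$
where we used $u\le kj/m$. Since $k(\ell-j_0)/m\ge\alpha/4-1\ge\alpha/5$, we obtain
$$H_{\ell_0}(v)\ge H_{j_0}(u)\ge e^{D/10}H_\ell(u)\ge ZH_\ell(u),$$
again a contradiction. ∎

### A.2 Proof of Lemma 3.4

Let $S_j$ be the symmetric matrix that averages over the committees at distance $|x\setminus y|=j$. With $p=(1-e^{-2z})/2$,
$$T_z=\sum_{j=0}^r\binom rjp^j(1-p)^{r-j}S_j.$$

The density $(r+1)\binom rjp^j(1-p)^{r-j}$ on $[0,1]$ has mean $\bar p=\frac{j+1}{r+2}$ and second moment at most $2\bar p^2$. By the Paley–Zygmund and Markov inequalities, it gives mass at least $\frac18-\frac1{16}$ to $[\bar p/2,16\bar p]$.

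Let $I_\tau$ be the set of $j$ with $\tau/256\le\bar p\le\tau/64$. For $j\in I_\tau$, that interval lies in $[\tau/512,\tau/4]$. There $p\le z\le2p$ and $dz/dp\ge1$, and $\chi(z/\tau)$ is bounded below by a positive constant. Therefore
$$\frac1r\sum_{j\in I_\tau}S_j\lesssim B_\tau.\tag{11}$$

As $r\ge10^5$, we have $I_{\tau_0}\subseteq[1,r/8]$ and $r\lesssim|I_{\tau_0}|$. Let $r_0=\max I_{\tau_0}$. The sets $I_\tau$ with $\tau\in\mathcal T$ cover all but $O(r/Z)$ of the indices $0,\dots,r_0$. Let $E$ be the sum of $S_j/r$ over the uncovered indices.

For a committee $y$, the level of the ballot $M\setminus y$ at $x$ is the distance from $x$ to $y$. Apply (5) to this ballot with $w_0=0$ and $w_1\in I_{\tau_0}$. The symmetric matrix $\Psi=\sum_{j<w_1}h(j)g(j)S_j$ then satisfies $L\Psi=I-S_{w_1}$.

For $w<w_1$, we have $b(w)\ge(7/8)^2\bar r\ge r/3$ and $d(w+1)=(w+1)^2/m\le\bar r/64$. By (2), $h(w+1)\ge2h(w)$, so $h(j)g(j)\le6/r$.

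Multiply $(\kappa I+L)\Psi\ge I-S_{w_1}$ by $G$ and transpose. This gives
$$G\le\Psi+S_{w_1}G\le\frac6r\sum_{j\le r_0}S_j+S_{w_1}G.$$
Average over $w_1\in I_{\tau_0}$ and apply (11). ∎

### A.3 Proof of Lemma 3.5

We use the following consequence of negative association [Joag-Dev and Proschan, 1983]. Let $Y_1,\dots,Y_r$ be drawn without replacement from a finite list of reals. If $\psi_1,\dots,\psi_r$ are nonnegative, and are all nondecreasing or all nonincreasing, then $\mathbb E\prod_c\psi_c(Y_c)\le\prod_c\mathbb E\psi_c(Y_c)$.

A random pairing at $y$ is a uniform injection from the smaller of $y$ and $M\setminus y$ into the other. Let $Y_c$ indicate whether the voter approves the partner assigned to the $c$th element. The quantities $\psi(a_c)$ are functions of the respective $Y_c$, all monotone in the same direction. Hence
$$\mathbb E\prod_c\psi(a_c)\le\prod_c\mathbb E\psi(a_c)\le\exp\sum_c\bigl(\mathbb E\psi(a_c)-1\bigr).$$
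Each swap belongs to the pairing with probability $r/(k(m-k))$. Thus $\sum_c\Pr[a_c=1]=rb/\bar r$ and $\sum_c\Pr[a_c=-1]=rd/\bar r$. ∎

### A.4 Proof of Lemma 3.6

Whether $(i,x,y)$ is far depends on $x$ only through $u_i(x)$. Consider the far levels on one side of $u_i(y)$, if there are any. Let $u$ be the one nearest to $u_i(y)$, and put $\Delta=|u-u_i(y)|$. It suffices to show that the level moves by at least $\Delta$ in that direction with probability at most $1/Z$.

Evaluate $\alpha$, $b$ and $D$ at $u$, and let $b'$ and $d'$ be the values at $u_i(y)$. Since $\Delta>\alpha/2$, we have $|b'-d'|\le3\Delta$. The Lipschitz bounds give $b'+d'\le2(b+\Delta)$.

For $|\beta|\le1$, apply Lemma 3.5 with $\psi(a)=1-p+pe^{\beta a}$, where $p\le\frac1{16}$ is the flip probability. For $x$ drawn from $T_z(y,\cdot)$, this gives
$$\mathbb E\,e^{\beta(u_i(x)-u_i(y))}\le\exp\Bigl(\tfrac18\bigl[3|\beta|\Delta+2\beta^2(b+\Delta)\bigr]\Bigr)\le\exp\Bigl(\frac{|\beta|\Delta}2+\frac{\beta^2(b+\Delta)}4\Bigr).$$
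Choose $|\beta|=\Delta/(b+\Delta)$, with the sign of $u-u_i(y)$. By Markov's inequality, the probability in question is at most
$$\exp\Bigl(-\frac{\Delta^2}{4(b+\Delta)}\Bigr)\le e^{-D/24}\le\frac1Z,$$
where we used $\Delta>\alpha/2$, $\alpha\le b$ and $D\ge D_0$. ∎
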